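# Tight Complexity Bounds for the Exact and the Approximate Level Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the dimension-free worst-case complexity of Richtárik's approximate level method depends on the level parameter $\alpha$ and on the relative accuracy $\gamma$ of model minimization. Let $p=(1-\alpha)(1-\gamma)$. For $\varepsilon\le LD/20$, and with projections as accurate as that method prescribes, the worst-case number of iterations is, up to absolute constants,
$$\Big(\frac1p+\frac1\alpha\ln\frac{\mathrm e}{p}\Big)\frac{L^2D^2}{\varepsilon^2}.$$
For the exact method of Lemaréchal, Nemirovskii and Nesterov we find the leading constant as $\alpha\to0$ and as $\alpha\to1$. We also lower the classical constant $4$ to $1.3$, using $\alpha=3/5$. An example shows that the standard choice $\alpha=1-1/\sqrt2$ has constant above $1.37$, so it is not worst-case optimal.

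**Keywords** Level method · Lower bounds · Relative scale · Nonsmooth convex minimization · Bundle methods

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the problem
$$f^*:=\min_{x\in Q}f(x),$$
where $Q$ is a compact convex set of diameter at most $D$ in a Euclidean space, and $f$ is convex. At $x\in Q$, an oracle returns $f(x)$ and some subgradient $f'(x)$ of norm at most $L$. Its answers at $x_0,\dots,x_k$ define the model
$$\hat f_k(x):=\max_{i\le k}\{f(x_i)+\langle f'(x_i),x-x_i\rangle\}.$$

The *level method* [1], [2, Section 3.3.3] projects $x_k$ onto a level set of the model. The level lies between the model minimum and the best value found, at a position set by $\alpha\in(0,1)$. Richtárik [3] allowed a relative error $\gamma$ in the model minimum and a small relative error in the projection, the latter governed by a parameter $\beta>1$. He proved that accuracy $\varepsilon$ is reached within
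$$\frac{\beta}{(\beta-1)(1-\gamma)^4}\cdot\frac1{\alpha(1-\alpha)^2(2-\alpha)}\cdot\frac{L^2D^2}{\varepsilon^2}\tag{1}$$
iterations. The middle factor is the classical one. Its minimum is $4$, at $\alpha=1-1/\sqrt2$, which is why this value is usually recommended.

Other work has mostly analyzed modified algorithms, such as subgradient projection variants [4] and accelerated or parameter-free bundle-level methods [5, 6]. Drori and Teboulle [7] gave a cutting-plane method that attains the exact minimax bound, but it needs the horizon and the problem constants. Oracle lower bounds show that the order $\varepsilon^{-2}$ in (1) is necessary. They say nothing about $\alpha$ and $\gamma$, and we know of no earlier tight bounds in these parameters.

**Contribution.** We prove two pairs of bounds.

1. For $\varepsilon\le LD/20$ and sufficiently accurate projections, including those of [3], the correct factor in (1) is of order
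$$\Psi:=\frac1p+\frac1\alpha\ln\frac{\mathrm e}p,\qquad p:=(1-\alpha)(1-\gamma),$$
uniformly in $\alpha$ and $\gamma$ (Theorems 4.1 and 5.1). Thus the fourth power of $1-\gamma$ can be replaced by the first, and by no smaller power. When $\alpha\le p$, inexact model minimization costs only a logarithmic factor, and this factor cannot be removed.

2. The worst-case constant $C(\alpha)$ of the exact method satisfies
$$C(\alpha)\le\frac{\mathrm e^{-\alpha}}{1-\alpha^2}\Big(\frac{1+\alpha}{1-\alpha}\Big)^{(1-\alpha)/2}+\frac{1-\alpha}{4\alpha},$$
and the ratio of the two sides tends to $1$ at both ends of $(0,1)$. Moreover, $1\le C(3/5)<1.3$, whereas $C(1-1/\sqrt2)>1.37$ (Theorems 4.2 and 5.2).

All lower bounds are worst-case statements. The dimension grows with the iteration count, $Q$ is a specially built polytope, and we choose the subgradients and the admissible errors.

We borrow the division of a run into phases from [1, 2]. The technique of a moving reference point, which underlies Lemma 3.2 and part of Theorem 4.2, is due to Zamani and Glineur [8]. The examples use three classical objects: the maximum of coordinates [2, Section 3.2], Wilson's helix, and a Pólya kernel.

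**Contents.** Section 2 recalls the method. Section 3 proves an inequality that tolerates arbitrary oscillation of the levels. Section 4 contains the upper bounds and Section 5 the examples.

**Notation.** Norms are Euclidean, $t_+=\max\{t,0\}$, and $q:=1-\alpha$, so that $p=q(1-\gamma)$.

## 2 Approximate Level Method

### 2.1 The Algorithm

Fix $0<\alpha<1$, $0\le\gamma<1$ and $\rho\ge0$. Put
$$f_k^*:=\min_{i\le k}f(x_i),\qquad \hat f_k^*:=\min_Q\hat f_k,\qquad\delta_k:=f_k^*-\hat f_k^*.$$
The records $f_k^*$ and gaps $\delta_k$ are nonincreasing, and $\hat f_k\le\hat f_{k+1}\le f$. Iteration $k$ has three steps.

- (a) Find $x_k^*\in Q$ with $\tilde\delta_k:=f_k^*-\hat f_k(x_k^*)\ge(1-\gamma)\delta_k$.
- (b) Stop if $\tilde\delta_k\le(1-\gamma)\varepsilon$.
- (c) Set $l_k:=f_k^*-q\tilde\delta_k$ and $\mathscr L_k:=\{x\in Q:\hat f_k(x)\le l_k\}$. With $d_k:=\operatorname{dist}(x_k,\mathscr L_k)$, choose $x_{k+1}\in\mathscr L_k$ such that $\|x_k-x_{k+1}\|^2\le(1+\rho)d_k^2$.

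The levels therefore satisfy
$$f_k^*-q\delta_k\le l_k\le f_k^*-p\delta_k.\tag{2}$$
Every level in this range can occur, because $\hat f_k$ takes all values of $[\hat f_k^*,f_k^*]$ on $Q$. The *exact method* is the case $\gamma=\rho=0$.

### 2.2 Measures of Complexity

Let $N_{\rm val}$ and $N_{\rm gap}$ be the numbers of indices $k\ge0$ with $f_k^*-f^*>\varepsilon$ and with $\delta_k>\varepsilon$, respectively. Let $N_{\rm stop}$ be the number of executions of step (c). Then
$$N_{\rm val}\le N_{\rm gap}\le N_{\rm stop}.$$
The proof of (1) bounds $N_{\rm gap}$. We assume throughout that
$$\sqrt\rho\le\frac{p^2\varepsilon}{4LD}.\tag{3}$$
The choice in [3] has $\sqrt\rho\le(p\varepsilon/(LD))^2$, so it satisfies (3) whenever $\varepsilon\le LD/4$.

Rescaling $x$ and $f$ maps runs to runs, so we may normalize any two of $L,D,\varepsilon$. In Sections 3 and 4, all proofs and auxiliary statements take $L=1$.

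## 3 Projection Inequalities

Put $\sigma:=\sqrt\rho\,D\le p^2\varepsilon/4$ and
$$V_k(z):=\|x_k-z\|^2-\|x_{k+1}-z\|^2.$$
Note that $V_k$ is affine. Our starting point is the standard projection inequality with its Lagrange multiplier retained.

**Lemma 3.1** *At each execution of step (c) there is a number $\lambda_k$ such that*
$$\lambda_k\ge d_k\ge f(x_k)-l_k>p\varepsilon$$
*and, whenever $z\in Q$ and $\hat f_k(z)\le t$,*
$$V_k(z)\ge\psi_k(t):=d_k^2-2\sigma d_k+2\lambda_k(l_k-t).\tag{4}$$
*Moreover,*
$$\psi_k(t)\ge\tfrac12d_k(f(x_k)-t)\ge0\quad\text{for }t\le l_k,\tag{5}$$
$$\psi_k(l_k)\ge\|x_k-x_{k+1}\|^2-4\sigma d_k.\tag{6}$$

*Proof* The newest cut gives $d_k\ge f(x_k)-l_k\ge q\tilde\delta_k>p\varepsilon$. Let $\pi$ be the exact projection. Since $l_k>\hat f_k^*$, Slater's condition gives $\lambda_k\ge0$ such that $\pi$ minimizes $\|z-x_k\|^2+2\lambda_k(\hat f_k(z)-l_k)$ over $Q$, with value $d_k^2$. By strong convexity,
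$$\|x_k-z\|^2-\|\pi-z\|^2\ge d_k^2+2\lambda_k(l_k-\hat f_k(z)),\qquad z\in Q.$$
Taking $z=x_k$ gives $\lambda_k(f(x_k)-l_k)\ge d_k^2$, so $\lambda_k\ge d_k$. Taking $z=x_{k+1}$ gives $\|x_{k+1}-\pi\|\le\sqrt\rho\,d_k$. Hence
$$\|x_{k+1}-z\|^2\le\|\pi-z\|^2+2\sigma d_k,\qquad z\in Q.$$
This proves (4) and, with $z=x_k$, also (6). Finally, (5) follows from $d_k\ge4\sigma$ and $\lambda_k\ge d_k\ge f(x_k)-l_k$. □

The next lemma is a version for blocks of steps of the inequality in [8].

**Lemma 3.2 (cf. Lemma 2.1, [8])** *Let $a_1,\dots,a_{m+1},z$ be points, let $\phi_1,\dots,\phi_m$ be affine functions on $\mathbb R$, and let $s\ge H_1\ge\dots\ge H_m>0$. Suppose that, for $1\le i\le r\le m$,*
$$\phi_r(s)\le\|a_r-z\|^2-\|a_{r+1}-z\|^2,\qquad\phi_r(0)\le\|a_r-a_i\|^2-\|a_{r+1}-a_i\|^2.$$
*Then*
$$\sum_r\phi_r(s)+\|a_{m+1}-z\|^2\ge s^2\sum_r\frac{\phi_r(H_r)}{H_r^2}.$$

*Proof* Put $e_r=a_r-a_{r+1}$, $c_0=0$, $c_r=s/H_r-1$ and $E_r=\sum_{1\le i\le r}c_ie_i$. The first hypothesis gives
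$$\sum_rc_r\phi_r(s)\le2\langle E_m,a_{m+1}-z\rangle+\sum_r\big(c_r\|e_r\|^2+2\langle e_r,E_{r-1}\rangle\big).$$
Summing the second hypothesis over $i\le r$ with weights $c_i-c_{i-1}\ge0$ gives
$$c_r\phi_r(0)\le-c_r\|e_r\|^2-2\langle e_r,E_{r-1}\rangle.$$
Multiply this by $1+c_r$, sum over $r$, and add the previous inequality:
$$\sum_r\big[c_r\phi_r(s)+c_r(1+c_r)\phi_r(0)\big]\le2\langle E_m,a_{m+1}-z\rangle-\|E_m\|^2\le\|a_{m+1}-z\|^2.$$
Since $\phi_r$ is affine, the bracket equals $(s/H_r)^2\phi_r(H_r)-\phi_r(s)$. □

Lemma 3.2 needs monotone $H_r$, but by (2) the levels may oscillate. We overcome this using the memory of the method: a step to a low level must satisfy *all* earlier cuts at that level. Write $\psi_I=\sum_{k\in I}\psi_k$.

**Theorem 3.1 (Band Inequality)** *Fix $U\in\mathbb R$ and $w>0$, and call $k$ marked if $U-w\le f(x_k)\le U$. Let $i\le j$, $s\ge2w$ and $z\in Q$. Suppose that $\hat f_j(z)\le U-s$ and that $U-s\le l_k\le U-2w$ for $i\le k<j$. Then*
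$$\frac{\psi_{[i,j)}(U-s)+\|x_j-z\|^2}{s^2}\ge\frac14\#\{k\in[i,j]\text{ marked}\}-\frac\sigma{w^2}\sum_{k\in[i,j)}d_k.\tag{7}$$

*Proof* Shift $f$ so that $U=0$, and use induction on $j-i$. By (5), we may assume that some index is marked and discard the steps before the first such index. So let $i$ be marked.

Set $i_1=i$. While $i_r<j$, let $m_r$ be an index of lowest level in $[i_r,j)$, and put $H_r=-l_{m_r}$. Let $i_{r+1}$ be the first marked index in $(m_r,j]$, or $j$ if there is none. The blocks $B_r=[i_r,i_{r+1})$ partition $[i,j)$, each begins at a marked index, and $s\ge H_1\ge H_2\ge\dots\ge2w$.

Apply the induction hypothesis to $[i_r,m_r]$, with $H_r$ in place of $s$ and $x_{m_r+1}$ in place of $z$. Then use (6) for step $m_r$, and (5) for the later steps of $B_r$, none of which is marked. Since $4/H_r^2\le1/w^2$, we obtain
$$\frac{\psi_{B_r}(-H_r)}{H_r^2}\ge\frac14\#\{k\in B_r\text{ marked}\}-\frac\sigma{w^2}\sum_{k\in B_r}d_k.\tag{8}$$
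Take $a_r=x_{i_r}$ and $\phi_r(t)=\psi_{B_r}(-t)$. Every model is nonpositive at marked points, so (4) gives the hypotheses of Lemma 3.2. If $j$ is unmarked, that lemma and (8) prove (7).

If $j$ is marked, append an auxiliary block from $x_j$ to $x'=x_j-wf'(x_j)$, with $\phi(t)=2wt-3w^2$ and $H=2w$. Whenever $\hat f_j(z')\le-t$,
$$\|x_j-z'\|^2-\|x'-z'\|^2\ge2w(f(x_j)+t)-w^2\ge\phi(t).$$
So Lemma 3.2 still applies. The new block contributes $\phi(H)/H^2=1/4$, and $\phi(s)+\|x'-z\|^2\le\|x_j-z\|^2$. This proves (7). □

## 4 Iteration Complexity Analysis

### 4.1 The Approximate Method

Take any finite initial set of iterations at which step (c) is executed, and divide it into *phases*, working backwards. If $b$ is the last index not yet assigned, its phase consists of all $k\le b$ with $q\delta_k\le\delta_b$. We call $\Delta=\delta_b$ the gap of the phase. Going backwards, these gaps grow by a factor greater than $1/q$.

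**Lemma 4.1** *In a phase ending at $b$, all levels are at least $\hat f_b^*$, and $\sum_kd_k\le2D^2/\Delta$.*

*Proof* By (2), $l_k\ge f_b^*-\Delta=\hat f_b^*$. If $y$ minimizes $\hat f_b$ on $Q$, then (4) and (5) give $V_k(y)\ge d_k\Delta/2$. Sum over the phase. □

**Theorem 4.1 (Iteration Complexity)** *Under (3), every run satisfies*
$$N_{\rm gap}\le96\,\Psi\,\frac{L^2D^2}{\varepsilon^2},\qquad N_{\rm stop}\le\frac{2}{\alpha(1-\alpha)(1-\gamma)^2}\cdot\frac{L^2D^2}{\varepsilon^2}.$$

*Proof* Since $d_k>p\varepsilon$, a phase has at most $2D^2/(p\varepsilon\Delta)$ steps. Before the method stops we have $\Delta>(1-\gamma)\varepsilon$, and a geometric sum gives the second bound.

Now keep only the indices with $\delta_k>\varepsilon$. The same sum gives $N_{\rm gap}\le2D^2/(p\alpha\varepsilon^2)$, which suffices for $\alpha>1/2$. Let $\alpha\le1/2$, and fix a phase $[a,b]$. Put
$$\eta_k=f(x_k)-f_k^*+p\Delta\ge p\Delta.$$
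By (2), all levels of the phase from step $k$ onwards are at most $f(x_k)-\eta_k$. In particular $d_k\ge\eta_k$, so at most $2D^2/\Delta^2$ indices have $\eta_k\ge\Delta$.

Divide the other indices into classes $G\le\eta_k<2G$, where $G\in\{p\Delta,2p\Delta,4p\Delta,\dots\}$ and $G<\Delta$. In one class the values $f(x_k)$ lie in $[f_b^*,f_a^*+2G]$, and
$$f_a^*-f_b^*\le\delta_a-\delta_b\le2\alpha\Delta.$$
These values are therefore covered by at most $4\alpha\Delta/G+5$ bands $[U-w,U]$ with $w=G/2$.

Consider one band, and let $i$ be the first index of the class whose value lies in it. Apply Theorem 3.1 on $[i,b]$, with $z$ a minimizer of $\hat f_b$ and $s=U-\hat f_b^*\ge\Delta$. By (4), the left side of (7) is at most $D^2/\Delta^2$. By Lemma 4.1,
$$\frac\sigma{w^2}\sum d_k\le\frac{p^2\varepsilon}{4}\cdot\frac4{p^2\Delta^2}\cdot\frac{2D^2}\Delta\le\frac{2D^2}{\Delta^2}.$$
So the band holds at most $12D^2/\Delta^2$ indices of the class. Summing over bands and classes, the phase has at most
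$$\Big(2+\frac{96\alpha}p+60\Big\lceil\log_2\frac1p\Big\rceil\Big)\frac{D^2}{\Delta^2}\le96\,\alpha\Psi\,\frac{D^2}{\Delta^2}$$
indices. Finally, the sum of $\Delta^{-2}$ over the phases is at most $1/(\alpha\varepsilon^2)$. □

### 4.2 The Exact Method

Define
$$\Gamma(\alpha):=\frac{\mathrm e^{-\alpha}}{1-\alpha^2}\Big(\frac{1+\alpha}{1-\alpha}\Big)^{(1-\alpha)/2}.$$

**Theorem 4.2** *If $\gamma=\rho=0$, then for every $\varepsilon>0$,*
$$N_{\rm gap}\le\Big(\Gamma(\alpha)+\frac{1-\alpha}{4\alpha}\Big)\frac{L^2D^2}{\varepsilon^2}.$$

*Proof* Let $K$ be the last index with $\delta_K>\varepsilon$; if there is none, the claim is trivial. Shift and rescale, keeping $L=1$, so that $\hat f_K^*=0$ and $f_K^*=1$. It suffices to prove $K+1\le(\Gamma+q/(4\alpha))D^2$.

Put $s_k=1-\hat f_k^*$ and $h_k=qs_k$. These sequences are nonincreasing, and for $k\le K$,
$$d_k\ge h_k,\qquad l_k=1-h_k+\alpha(f_k^*-1),\qquad l_k\le\alpha f(x_k).\tag{9}$$
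Let $b\le K$ be the first index with $h_b\le1$. Let $y$ minimize $\hat f_K$ on $Q$, and put $R=\|x_b-y\|$.

*Step 1: the indices $k<b$.* We show that
$$b\le\frac q{4\alpha}D^2+D^2-R^2.\tag{10}$$
Assume $b>0$. For $1/q\le s\le s_0$, let $y(s)$ minimize the last model with $k\le K$ and $s_k\ge s$. For $0<s<1/q$, put
$$y(s)=(1-\tau)y+\tau y(1/q),\qquad\tau=\tau(s)=q(s-1)_+/\alpha.$$
For $k<b$ and $s\le s_k$ we have $\hat f_k(y(s))\le1-s$. Hence (4) and (9) give
$$V_k(y(s))\ge h_k^2+2\lambda_k(s-h_k).$$
Let $r=q/(1+\alpha)$ and $\nu(ds)=ds/(2\alpha s^3)$. On $[rs_k,s_k]$, this measure has mass $h_k^{-2}$ and first moment $h_k^{-1}$. Integration therefore eliminates the multiplier:
$$1\le\int_{rs_k}^{s_k}V_k(y(s))\,\nu(ds).$$

Sum over $k<b$. For fixed $s$, the contributing indices are consecutive, so their terms telescope to at most $D^2$. For $s\le1/(1+\alpha)$ there are no such indices. For $s<1/q$ they end at $b-1$, if there are any. Since $V_k$ is affine, their sum is then at most $\tau D^2+(1-\tau)(D^2-R^2)$. Now (10) follows from
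$$\nu\big([1/q,\infty)\big)=\frac{q^2}{4\alpha},\qquad\int_1^{1/q}\tau\,d\nu=\frac q4,\qquad\nu\big([1/(1+\alpha),1/q]\big)=1.$$

*Step 2: the indices $k\ge b$.* On the interval $[t_-,t_*]=[(1-\alpha^2)^{-1/2},1/q]$ define
$$F(t)=(qt)^{q/2}\exp\Big(\frac1{4qt^2}-\frac q4\Big),\quad v(t)=\frac t{F(t)},\quad m(t)=\frac{(1+\alpha)t}2-\frac1{2qt},$$
and $\mu=m/v$. Differentiation shows that $F$ decreases to $F(t_*)=1$, that $v$ increases, and that $m'=Fv'$. Thus $v-m$ decreases, and its final value is $1$. Also $m(t_-)=0$ and $v(t_-)^2=\Gamma$. In particular, $v-m\ge1$ and $\Gamma\ge1$.

Start with $t_{b-1}=t_-$ and $z_{b-1}=y$. For $b\le k\le K$, let $t_k$ be the least $t\in[t_{k-1},t_*]$ such that
$$F(t)\le f(x_k)\quad\text{or}\quad\mu(t)\ge1-h_k.$$
It exists because $f(x_k)\ge1$. Write $v_k,m_k,\mu_k$ for the values at $t_k$. Since $1-h_k$ is nonnegative and nondecreasing, induction and continuity give $\mu_k\le1-h_k\le l_k$. Put
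$$z_k=\frac{v_{k-1}z_{k-1}+(v_k-v_{k-1})x_k}{v_k}\in Q.$$
On $[t_{k-1},t_k)$ we have $f(x_k)<F$, so $(v_k-v_{k-1})f(x_k)\le m_k-m_{k-1}$. Convexity and induction give $\hat f_K(z_k)\le\mu_k$. By Lemma 3.1,
$$V_k(z_k)\ge(f(x_k)-\mu_k)^2-(l_k-\mu_k)^2.$$

If $F(t_k)\le f(x_k)$, put $X=v_kf(x_k)\ge t_k$. From $\mu_k\le l_k\le\alpha f(x_k)$ we get
$$v_k^2V_k(z_k)\ge qX\big((1+\alpha)X-2m_k\big)\ge qt_k\big((1+\alpha)t_k-2m_k\big)=1.$$
Otherwise $\mu_k=1-h_k$, and (9) gives $0\le l_k-\mu_k\le f(x_k)-1$. Then
$$v_k^2V_k(z_k)\ge v_k^2(1-\mu_k)^2=(v_k-m_k)^2\ge1.$$
Since $v_k(x_k-z_k)=v_{k-1}(x_k-z_{k-1})$, these inequalities telescope to $K+1-b\le\Gamma R^2$. Add (10), and use $\Gamma\ge1$ and $R\le D$. □

## 5 Worst-Case Examples

All projections in this section are exact, so they are admissible for every $\rho$. To verify that $x^+\in\mathscr L_k$ is the projection of $x_k$, it suffices to find a cut $\ell$ of the model and $\lambda\ge0$ such that
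$$\langle x_k-x^+,z-x^+\rangle\le\lambda(\ell(z)-l_k)\quad\text{at all vertices }z\text{ of }Q.\tag{11}$$

### 5.1 The Approximate Method

We first describe a building block.

**Lemma 5.1** *Let $0\le c<1$, $F_0>0$ and $t_0\ge\dots\ge t_{n-1}>0$, and put $F_{k+1}=F_k-ct_k$. Suppose that*
$$nF_0^2\le1+(n-1)c,\qquad t_0\le F_{n-1}.$$
*Then there are unit vectors $g_0,\dots,g_{n-1}$ and points $z_0,\dots,z_{n-1}$ with the following properties.*

*(i) $0\le\langle g_i,z_k\rangle\le F_k$, with equality on the right for $i\ge k$.*

*(ii) $z_{k+1}$ is the projection of $z_k$ onto $\{x:\langle g_k,x\rangle\le F_k-t_k\}$, and $\langle g_i,z_{k+1}\rangle\le F_k-t_k$ for all $i\le k$.*

*(iii) $\|z_0\|=1$, $\langle z_0,z_k\rangle\ge0$, and $\{0,z_0,\dots,z_{n-1}\}$ has diameter $1$.*

*Proof* Choose unit vectors $g_i\in\mathbb R^{n+1}$ with pairwise inner products $c$. The vector $F_0\sum_ig_i/(1+(n-1)c)$ has norm at most $1$ and inner product $F_0$ with each $g_i$. Add a component orthogonal to all $g_i$ to obtain a unit vector $z_0$, and set $z_{k+1}=z_k-t_kg_k$. Then
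$$\langle g_i,z_k\rangle=F_k-(1-c)t_i\mathbf 1_{i<k},$$
which gives (i) and (ii). By (i), $\langle z_j-z_k,z_k\rangle\ge0$ for $j\le k$. Hence $\langle z_0,z_k\rangle\ge0$ and $\|z_j\|^2\ge\|z_j-z_k\|^2+\|z_k\|^2$, which gives (iii). □

A single block in which the record falls slowly produces the term $1/p$.

**Lemma 5.2** *If $1<\theta\le1/p$ and $\theta\varepsilon<LD$, then some run has*
$$N_{\rm val}\ge\frac{\ln\theta}p\Big(\frac{L^2D^2}{\theta^2\varepsilon^2}-1\Big).$$

*Proof* Let $L=D=1$. Take $F_0=\theta\varepsilon$, $c=F_0^2$ and $t_k=pF_k$, so that $F_k=\theta\varepsilon(1-pc)^k$. Let $n$ be the number of $k\ge0$ with $F_k>\varepsilon$. Lemma 5.1 applies. Put
$$f(x)=\max_i\langle g_i,x\rangle,\qquad Q=\operatorname{conv}\{0,z_0,\dots,z_{n-1}\},$$
and let the oracle return $g_k$ at $z_k$. By (i), $f$ and all models have minimum $0$, and the record at $z_k$ is $F_k$. The level $F_k-t_k$ satisfies (2), and by (ii) it leads to $z_{k+1}$. Hence
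$$N_{\rm val}\ge n\ge\frac{\ln\theta}{-\ln(1-pc)}\ge\frac{(1-c)\ln\theta}{pc}.\qquad\square$$

For the other term we join about $1/\alpha$ blocks. The level is as high as possible within each block, and as low as possible when passing to the next one.

**Lemma 5.3** *If $\alpha\le1/4$ and $\varepsilon\le LD/20$, then some run has*
$$N_{\rm val}\ge\frac{\ln(\mathrm e/p)}{2304\,\alpha}\cdot\frac{L^2D^2}{\varepsilon^2}.$$

*Proof* Let $L=1$ and $D=3$. Put $\Lambda=\ln(1/p)$ and
$$m=\Big\lceil\frac1{4\alpha}\Big\rceil,\quad n=\Big\lfloor\frac{1+\Lambda/2}{16\varepsilon^2}\Big\rfloor,\quad c=\frac\Lambda{2(n-1)},\quad s_j=2\varepsilon(1-2\alpha)^{j-1}.$$
Then $\varepsilon<s_m<s_0<1$ and $n-1\ge\max\{1,\Lambda\}$. Thus $c\le1/2$ and $(1-c)^{n-1}\ge\mathrm e^{-2c(n-1)}=p$.

*The instance.* Take mutually orthogonal spaces $E_0,\dots,E_{m+1}$. For $1\le j\le m$, apply Lemma 5.1 in $E_j$ with
$$t_{j,k}=(1-c)^ks_j,\qquad F_{j,k}=(1-p)s_j+t_{j,k}.$$
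Its hypotheses hold because $s_j\le F_{j,k}\le4\varepsilon$ for $k<n$. Call the resulting vectors $g_{j,k},z_{j,k}$, and put $a_j=z_{j,0}$ and $b_j=z_{j,n-1}$. Choose unit vectors $b_0\in E_0$ and $a_{m+1}\in E_{m+1}$.

Let $Q$ be the convex hull of $b_0$, all $z_{j,k}$, and $2a_1,\dots,2a_{m+1}$. Its diameter is at most $3$. Define
$$\bar g_0=s_1b_0,\qquad\bar g_j=\kappa_jg_{j,n-1},\qquad\kappa_j=1-2\alpha s_j/F_{j,n-1}.$$
Let $f$ be the maximum of the affine functions
$$S_{j,k}(x)=-s_j+\langle g_{j,k},x\rangle\qquad(1\le j\le m,\ 0\le k<n),$$
$$T_j(x)=-s_{j+1}+\langle\bar g_j,x\rangle-\alpha s_j\langle a_{j+1},x\rangle\qquad(0\le j<m).$$
All gradients have norm at most $1$, because $\|\bar g_j\|+\alpha s_j\le1$.

*Function values.* We have $f(b_0)=T_0(b_0)=0$ and $f(2a_{m+1})=-s_m<-\varepsilon$. At $z_{j,k}$, the pieces whose block index differs from $j$ are at most $-s_j$. For $j<m$ we also have
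$$T_j(z_{j,k})=\kappa_jF_{j,k}-s_{j+1}\le F_{j,k}-s_j,$$
with equality at $b_j$. So $f(z_{j,k})=F_{j,k}-s_j\ge0$. The oracle may therefore return $T_j$ at $b_j$ for $j<m$, and $S_{j,k}$ at the other points $z_{j,k}$. We claim that the method can start at $b_0$ and visit all $z_{j,k}$ in order. The record then stays at $0$.

*Model minima.* At a point of block $j$, the newest cut is at least $-s_j$ on $Q$. All cuts revealed so far are at most $-s_j$ at $2a_{j+1}$. Hence the gap is $s_j$, and both $-ps_j$ and $-qs_j$ are admissible levels.

*Projections.* At $z_{j,k}$ with $k<n-1$, choose the level $-ps_j$. By Lemma 5.1(ii), the projection is $z_{j,k+1}$.

At $b_j$ with $j<m$, choose the level $-qs_j$. The point $a_{j+1}$ lies in the level set, since $T_j(a_{j+1})=-qs_j$ and older cuts are at most $-s_j$ there. With $\ell=T_j$ and $\lambda=1/(\alpha s_j)$, condition (11) becomes
$$\alpha s_j\langle b_j,z\rangle\le\langle\bar g_j,z\rangle.$$
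Both sides vanish at vertices outside $E_j$. For $j=0$ the inequality follows from $s_1\ge\alpha s_0$. At $z_{j,k}$ it follows from $\kappa_jF_{j,k}\ge(1-2\alpha)s_j\ge\alpha s_j$, and at $2a_j$ it follows by homogeneity. This proves the claim. Consequently,
$$N_{\rm val}\ge mn\ge\frac{1+\Lambda}{256\,\alpha\varepsilon^2}.\qquad\square$$

**Theorem 5.1 (Tightness)** *There is an absolute constant $c_0>0$ such that, for all $0<\alpha<1$, $0\le\gamma<1$ and $0<\varepsilon\le LD/20$, some instance and run satisfy*
$$N_{\rm val}\ge c_0\Psi\,\frac{L^2D^2}{\varepsilon^2},$$
*and some instance and run satisfy*
$$N_{\rm stop}\ge\frac{c_0}{\alpha(1-\alpha)(1-\gamma)^2}\cdot\frac{L^2D^2}{\varepsilon^2}.$$

*Proof* For $p\le3/4$, Lemma 5.2 with $\theta=4/3$ gives the first term of $\Psi$, up to a constant. For $\alpha\le1/4$, Lemma 5.3 gives the second. If both lemmas apply, take the larger bound. If $\alpha>1/4$, then $p<3/4$ and $\Psi\le5/p$. If $p>3/4$, then $\alpha<1/4$ and the second term dominates.

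For $N_{\rm stop}$, apply the first assertion to the exact method with accuracy $(1-\gamma)\varepsilon$. There $\Psi\ge1/q+1/\alpha=1/(\alpha q)$. This run is admissible for the given $\gamma$, and it does not stop while $\delta_k>(1-\gamma)\varepsilon$. □

Thus, for fixed $\alpha$, the worst-case cost of finding an $\varepsilon$-solution grows like $(1-\gamma)^{-1}$, while that of passing test (b) grows like $(1-\gamma)^{-2}$.

### 5.2 The Exact Method

Define
$$C(\alpha):=\limsup_{\varepsilon\to0}\ \varepsilon^2\sup N_{\rm val},$$
where the supremum is over runs of the exact method on instances with $L=D=1$, in any dimension. To bound $C(\alpha)$ from below, we design a short run with long steps and replace each step by many orthogonal ones.

**Lemma 5.4** *Let $a_0,\dots,a_{m+1},y_0,\dots,y_m$ be affinely independent points with mutual distances at most $D$. Let $s_0\ge\dots\ge s_m=1$ and $e_j=a_j-a_{j+1}$. For $0\le j\le m$, set*
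$$A_j(a_i)=0\quad(i\le j),\qquad A_j(a_{i+1})=-qs_i,\quad A_j(y_i)=-s_i\quad(i\ge j).$$
*Suppose there are $\lambda_j>0$ such that, at all these points $z$,*
$$\langle e_j,z-a_{j+1}\rangle\le\lambda_j(qs_j+A_j(z)).\tag{12}$$
*Then*
$$C(\alpha)\ge\frac1{D^2}\sum_{j=0}^m\frac{\|e_j\|^2}{q^2s_j^2}.$$

*Proof* For $i<j$, choose $A_j(y_i)\ge0$ so large that (12) holds at $y_i$ too. Extend $A_j$ affinely. Then (12) and $A_j\ge-s_j$ hold on the convex hull of the given points.

For large $T$, put $n_j=\lfloor T^2\|e_j\|^2/(qs_j)^2\rfloor$. Add new orthonormal directions $u_{j,i}$, $0\le i<n_j$, along which all the functions $A_0,\dots,A_m$ are constant. Define
$$x_{j,i}=a_j-\frac i{n_j}e_j+\frac{\|e_j\|}{\sqrt{n_j}}\Big(\sum_{t<i}u_{j,t}-\frac i{n_j}\sum_{t<n_j}u_{j,t}\Big),\qquad0\le i\le n_j,$$
$$\ell_{j,i}(x)=A_j(x)-\frac{qs_j\sqrt{n_j}}{\|e_j\|}\langle u_{j,i},x\rangle,\qquad0\le i<n_j.$$
Let $f=\max_{j,i}\ell_{j,i}$, and let $Q$ be the convex hull of all $x_{j,i}$ and $y_j$. The Lipschitz constant is at most $T+O(1)$.

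Path $j$ runs from $a_j$ to $a_{j+1}$. Its increments are orthogonal and have squared length $\|e_j\|^2/n_j$. If $z$ is orthogonal to all $u_{j,t}$, then
$$\|x_{j,i}-z\|^2=(1-i/n_j)\|a_j-z\|^2+(i/n_j)\|a_{j+1}-z\|^2.$$
Using this identity at most twice for each pair of vertices shows that $Q$ has diameter at most $D$.

On path $j$ we have $\ell_{j,i}(x_{j,t})=-qs_j\mathbf 1_{t>i}$. At all other vertices $\ell_{j,i}=A_j$. Hence $f(x_{j,i})=\ell_{j,i}(x_{j,i})=0$ for $i<n_j$, and $f(y_m)=-1$. Reveal the cuts in order. After $\ell_{j,i}$ is revealed, the model minimum is $-s_j$, attained at $y_j$. The level is then $-qs_j$, and $x_{j,i+1}$ lies in the level set.

We check (11) with $\ell=\ell_{j,i}$ and $\lambda=\lambda_j/n_j$. At a vertex $z$ off path $j$, its left side equals $\langle e_j,z-a_{j+1}\rangle/n_j$, so (12) applies. At $x_{j,t}$ with $t>i$, both sides vanish. For $t\le i$, it reads $\|e_j\|^2\le\lambda_jqs_j$, which is (12) at $a_j$.

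The method therefore follows the paths, and $N_{\rm val}\ge\sum_jn_j$ for every $\varepsilon<1$. Let $T\to\infty$ and $\varepsilon\uparrow1$, and rescale. □

**Theorem 5.2 (Worst-Case Constant)** *For every $\alpha\in(0,1)$ we have $C(\alpha)\ge1$. If $q\le\mathrm e^{-1/2}$, then $C(\alpha)\ge1/(2\mathrm eq)$. If $w\ge2$ is an integer and $r:=1-\alpha w/(w-1)\ge1/2$, then*
$$C(\alpha)\ge1+\frac{r^2}{wq^2\ln(1/r)}.\tag{13}$$
*Together with Theorem 4.2, these bounds give*
$$C(\alpha)=\frac1{4\alpha}+O(1)\quad(\alpha\to0),\qquad C(\alpha)\sim\frac1{2\mathrm e(1-\alpha)}\quad(\alpha\to1),$$
$$C(3/5)<1.3,\qquad C(1-1/\sqrt2)>1.37.$$

*Proof* For the first bound, use the instance of Lemma 5.2 with arbitrary $n$, $c=0$, $F_0=n^{-1/2}$ and $\varepsilon$ just below $F_0$. The second bound is Lemma 5.2 with $\theta=\sqrt{\mathrm e}$. We turn to (13).

*The points.* Take an integer $M\ge w^2$, and put $K_t=(M-|t|)_+^2$ for $t\in\mathbb Z$. Then
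$$K_t=(M-|t|)_++2\sum_{i=1}^{M-1}(i-|t|)_+.$$
Each $(i-|t|)_+$ is the Gram kernel of the indicators of integer intervals of length $i$, and the term $i=1$ is the identity. So there are linearly independent vectors $P_{1-w},\dots,P_m$ with $\langle P_i,P_j\rangle=K_{i-j}$. With new orthonormal directions $\xi_0,\dots,\xi_{m+1}$, set
$$a_j=\frac1w\sum_{i=0}^{w-1}P_{j-i}\quad(j\le m),\qquad a_{m+1}=\alpha a_m+qM\xi_{m+1},$$
$$y_j=P_{j+1}+\xi_j\quad(j<m),\qquad y_m=M\xi_{m+1}+\xi_m.$$
These points are linearly independent and have nonnegative inner products. Their squared norms are at most $M^2+1$, so we may take $D^2=2M^2+2$. Put
$$G=2M-w,\qquad\eta=r^{2/G},\qquad s_j=\eta^{\,j+1-m}/r\quad(j<m),\qquad s_m=1.$$

*Condition (12) for $j<m$.* Here $e_j=(P_{j+1-w}-P_{j+1})/w$ and $\|e_j\|^2=2G/w$. Since $\|a_j\|=\|a_{j+1}\|$, we have $\langle e_j,a_{j+1}\rangle=-G/w$. Take $\lambda_j=G/((1-r)s_j)$. Because $(q-r)/(1-r)=1/w$, condition (12) becomes
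$$\langle e_j,z\rangle\le\frac G{1-r}\Big(r+\frac{A_j(z)}{s_j}\Big).\tag{14}$$
Write
$$b_t=\frac{K_t-K_{t+w}}w,\qquad\bar b_t=\frac1w\sum_{i=0}^{w-1}b_{t-i},$$
so that $\langle e_j,P_{j+1+t}\rangle=-b_t$ and $\langle e_j,a_{j+1+t}\rangle=-\bar b_t$ for $j+1+t\le m$. We have $|b_t|\le G$ for all $t$. On $t\ge0$ the sequence $b_t$ is nonincreasing, and
$$b_t\ge(G-2t)_+\ge\frac{G(\eta^t-r)}{1-r}.\tag{15}$$
The last inequality uses the convexity of $\eta^t$ and $\eta^{G/2}=r$. There are four cases.

- For $z=a_i$ with $i\le j$, use $|b_t|\le G$ and $r\ge1/2$.
- For $z=y_{j+t}$ with $j\le j+t<m$, use (15).
- For $z=a_{j+1+t}$ with $j\le j+t<m$, we need $\bar b_t\ge G(q\eta^t-r)/(1-r)$. If $t\ge w-1$, this follows from $\bar b_t\ge b_t$ and (15). For $1\le t\le w-1$ we have $b_t\ge G-2t\ge G(2t-w)/w=b_{t-w}$, since $G\ge w^2$. So $\bar b_t\ge\bar b_0=G/w$ for $0\le t\le w-1$, which suffices.
- For $z\in\{a_{m+1},y_m\}$, the left side of (14) is nonpositive. The right side is nonnegative because $s_j\ge1/r$.

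*Condition (12) for $j=m$.* Take $\lambda_m=\|e_m\|^2/q$, where $e_m=q(a_m-M\xi_{m+1})$. Equality holds at $a_{m+1}$ and $y_m$. At $a_i$ with $i\le m$, the condition reads $\langle a_m,a_i-a_m\rangle\le0$. This holds because $\|a_i\|=\|a_m\|$.

*The count.* Apply Lemma 5.4 and let $m\to\infty$:
$$C(\alpha)\ge\frac1{2M^2+2}\Big(M^2+(M-w)^2+\frac{2G}{wq^2}\cdot\frac{r^2}{1-r^{4/G}}\Big).$$
Letting $M\to\infty$ gives (13).

As $\alpha\to0$, use (13) with $w=2$ and $\Gamma(\alpha)\to1$. As $\alpha\to1$, use $\Gamma(\alpha)\sim1/(2\mathrm eq)$. At $\alpha=3/5$, Theorem 4.2 gives $1.298\ldots$. At $\alpha=1-1/\sqrt2$, inequality (13) with $w=4$ gives $1.375\ldots$. □

Table 1 compares these bounds with the classical one.

| $\alpha$ | $0.01$ | $0.1$ | $1-1/\sqrt2$ | $0.6$ | $0.9$ |
|---|---|---|---|---|---|
| Classical upper bound | 51.27 | 6.50 | 4.00 | 7.44 | 101.01 |
| Upper bound, Theorem 4.2 | 25.76 | 3.26 | 1.62 | 1.30 | 2.51 |
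| Lower bound, Theorem 5.2 | 25.25 | 2.77 | 1.37 | 1.00 | 1.83 |

**Table 1** Bounds on the worst-case constant $C(\alpha)$ of the exact method.

## 6 Concluding Remarks

Under the projection tolerance (3), and for $\varepsilon\le LD/20$, Theorems 4.1 and 5.1 determine the dimension-free complexity of the approximate level method up to an absolute constant, jointly in $\alpha$, $\gamma$ and $\varepsilon$. We have not optimized that constant or the tolerance.

For the exact method, $\inf_\alpha C(\alpha)$ lies in $[1,1.3)$ and is not attained at the standard level parameter. The precise value of $C(\alpha)$ at a fixed $\alpha$, and hence the best parameter, remain undetermined. These conclusions concern worst cases in unrestricted dimension and need not predict which parameter is fastest in practice.
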